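# A Short Convergence Proof for the Lifting-Penalty Method for Quadratic Programming with a Quadratic Matrix Inequality Constraint

Claude

*Autonomous unpublished manuscript*

**Abstract:** A short proof is given of the global convergence theorem of Liu, Yang and Yu for the majorization–minimization iteration in their lifting-penalty method. The theorem concerns a quadratic program with a quadratic matrix inequality constraint that is strictly feasible and has a bounded feasible set. It states that, for each fixed positive penalty parameter, the penalized objective values of the iterates converge to their infimum and every cluster point is a KKT point of the lifted penalized problem. The proof consists of the standard descent inequality and one separation of two convex sets. It needs no strictly feasible point of the lifted problem and quotes no multiplier theorem. The multiplier of the lifting constraint is read off as the coefficient matrix of a nonnegative quadratic polynomial.

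**Keywords:** penalty method; majorization–minimization method; quadratic matrix inequality; KKT conditions

## 1. Introduction

The subject of this paper is the problem

$$
\begin{aligned}
\min_x\quad & x^TQx+q^Tx\\
\text{s.t.}\quad & \sum_{i,j=1}^d x_ix_jA_{ij}+\sum_{i=1}^n x_iA_{i0}+A_{00}\succeq 0,\\
& \mathcal Ax-b\in K.
\end{aligned}\tag{1}
$$

Here $x,q\in\mathbb R^n$, $d\le n$, $Q\in\mathbb S^n$, $A_{ij}\in\mathbb S^m$, and $\mathcal A$ is linear. Each factor of the product cone $K$ is a semidefinite cone, a second-order cone, a nonnegative orthant or a Euclidean space, so $K$ has nonempty interior. *Slater's condition* for (1) asks for a point $\tilde x$ at which the constraint matrix is positive definite and $\mathcal A\tilde x-b\in\operatorname{int}K$.

Problem (1) includes the bilinear matrix inequality (BMI) problems of control theory [1], which are NP-hard [2]. Local methods that linearize a concave term were studied for BMIs in [3] and for general cone constraints in [4]. A majorized penalty method for a rank constraint was developed in [5]. In [6,7], BMI problems were treated by solving a sequence of lifted convex relaxations with a penalty term.

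Liu, Yang and Yu [8] lift (1), penalize a single scalar equation, and apply a majorization–minimization (MM) iteration. Their main result ([8], Theorem 2) assumes Slater's condition and a bounded feasible set. It shows that, for a fixed penalty parameter, the cluster points of the iteration are Karush–Kuhn–Tucker (KKT) points of the penalized problem. Their proof constructs a strictly feasible lifted point using Mirsky's theorem and a Schur complement. It then distinguishes two cases, sums a sufficient decrease estimate, and obtains multipliers from a quoted formula for the normal cone of the feasible set.

Part of that proof can be shortened by known results. The iteration is a conditional gradient method with unit step for a concave function. Stationarity of its cluster points therefore follows from Luss and Teboulle ([9], Theorem 6); see also [10]. The shortest argument for stationarity that we know is due to Razaviyayn, Hong and Luo ([11], Theorem 1). These results give a variational inequality but no multipliers. To reach the KKT conditions by the usual route, one must still show that the lifted problem is strictly feasible, a question studied for general relaxations in [12], and then apply the conic multiplier theorem.

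Our aim is to replace these last two steps by one direct argument. We keep the lifting constraint inside one of the two convex sets being separated, so that the given point $\tilde x$ can be used without perturbation. The remaining multiplier is then a matrix of coefficients.

The individual devices are not new. The descent step is that of [11]. Keeping a convex constraint inside the separated set is classical ([13], Section 8.3). The passage from a nonnegative quadratic polynomial to a positive semidefinite matrix underlies Shor's relaxation [14] and the S-lemma [15]. Our contribution is to combine them into a proof of the full theorem whose only tool, beyond elementary analysis and linear algebra, is the separation theorem.

Section 2 recalls the method and proves the theorem. Section 3 gives two examples that explain the roles of separation and of Slater's condition. Section 4 compares the proofs. The notation is listed in Table 1.

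**Table 1.** Notation.

| Symbol | Meaning |
|---|---|
| $\mathbb S^m$, $\mathbb S^m_+$ | Symmetric and positive semidefinite matrices of order $m$ |
| $A\bullet B$ | $\operatorname{tr}(AB)$ |
| $C^*$ | The dual cone $\{\Lambda:\langle\Lambda,h\rangle\ge0\text{ for all }h\in C\}$ |
| $w=(x,Y)$ | A point of $\mathbb R^n\times\mathbb S^n$, with $Y=(y_{ij})$ |
| $\rho(x)$ | The lifted point $(x,xx^T)$ |

## 2. The Lifting-Penalty Method and Its Convergence

We first restate the penalized problem and the iteration of [8] in compact notation. Let the feasible set of (1) be bounded, and fix $\kappa>0$ such that $x^Tx\le\kappa/2$ on it. Define the cone $C=\mathbb S^m_+\times K\times\mathbb R_+$ and the affine maps

$$
H(w)=\Big(\sum_{i,j=1}^d y_{ij}A_{ij}+\sum_{i=1}^n x_iA_{i0}+A_{00},\ \ \mathcal Ax-b,\ \ \kappa-\operatorname{tr}Y\Big),\qquad
M(w)=\begin{pmatrix}1&x^T\\x&Y\end{pmatrix}.
$$

For every $x$, we have $M(\rho(x))=\binom1x\binom1x^T\succeq0$. A Slater point $\tilde x$ of (1) satisfies $H(\rho(\tilde x))\in\operatorname{int}C$.

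For $\mu>0$, the penalized problem is

$$
\begin{aligned}
\min_w\quad & f_\mu(w)=Q\bullet Y+q^Tx+\mu(\operatorname{tr}Y-x^Tx)\\
\text{s.t.}\quad & w\in\Omega_c:=\{w: H(w)\in C,\ M(w)\succeq0\}.
\end{aligned}\tag{2}
$$

Linearizing the term $-\mu x^Tx$ at $z\in\mathbb R^n$ gives the majorant used in [8], which can be written as

$$
\hat f_\mu(w,z)=f_\mu(w)+\mu\|x-z\|^2. \tag{3}
$$

It is affine in $w$, because the terms quadratic in $x$ cancel.

**Algorithm 1** (the MM iteration; Algorithm 2 of [8]). Start from any $w^1\in\Omega_c$. For $k=1,2,\dots$, given $w^k=(x^k,Y^k)$, take any

$$
w^{k+1}\in\arg\min\{\hat f_\mu(w,x^k):w\in\Omega_c\}. \tag{4}
$$

As in the analysis of [8], the numerical stopping tolerance is disregarded. A run that halts with $w^{k+1}=w^k$ is covered, since repeating this point forever satisfies (4).

A point $\bar w\in\Omega_c$ is a *KKT point* of (2) if there are $\Lambda\in C^*$ and $S\in\mathbb S^{n+1}_+$ such that

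$$
\nabla\big(f_\mu-\langle\Lambda,H\rangle-S\bullet M\big)(\bar w)=0,\qquad
\langle\Lambda,H(\bar w)\rangle=0,\qquad S\bullet M(\bar w)=0. \tag{5}
$$

This is the condition written with normal cones in [8], since the normal cone of a convex cone $C$ at $h\in C$ is $\{-\Lambda:\Lambda\in C^*,\ \langle\Lambda,h\rangle=0\}$.

We use the separation theorem in the following form ([16], Theorem 11.3). *If $U$ and $V$ are disjoint nonempty convex subsets of a Euclidean space, then there is a linear functional $\varphi$, not constant on $U\cup V$, such that $\varphi(u)\ge\varphi(v)$ for all $u\in U$ and $v\in V$.*

**Theorem 1** ([8], Theorem 2). *Let (1) satisfy Slater's condition and have a bounded feasible set, and let $\mu>0$. Then Algorithm 1 is well defined. Every sequence $\{w^k\}$ that it generates satisfies $\lim_k f_\mu(w^k)=\inf_k f_\mu(w^k)$ and has a cluster point, and each of its cluster points is a KKT point of (2).*

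**Proof.** Let $\tilde x$ be a Slater point of (1). The set $\Omega_c$ is closed and contains $\rho(\tilde x)$. It is bounded, because on it $M(w)$ is positive semidefinite with trace at most $1+\kappa$. Hence the iterates exist and have cluster points. Let $\bar w=(\bar x,\bar Y)\in\Omega_c$ be one of them.

*Descent.* By (3) and (4),

$$
f_\mu(w^{k+1})\le\hat f_\mu(w^{k+1},x^k)\le\hat f_\mu(w,x^k)\qquad\text{for all }w\in\Omega_c. \tag{6}
$$

Taking $w=w^k$ shows that $f_\mu(w^k)$ is nonincreasing. It therefore tends to its infimum, which equals $f_\mu(\bar w)$ by continuity. Passing to the limit in (6) along a subsequence with $x^k\to\bar x$ gives

$$
\ell(w):=\hat f_\mu(w,\bar x)-f_\mu(\bar w)\ge0\qquad\text{for all }w\in\Omega_c. \tag{7}
$$

By (3), $\ell$ is affine, $\ell(\bar w)=0$ and $\nabla\ell=\nabla f_\mu(\bar w)$.

*Separation.* By (7), the convex sets

$$
U=\{(\ell(w),H(w)):M(w)\succeq0\},\qquad V=(-\infty,0)\times C
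$$

are disjoint. Separate them by $\varphi(r,h)=tr-\langle\Lambda,h\rangle$, where $(t,\Lambda)\ne0$. The functional $\varphi$ is bounded above on $V$, and $V$ is invariant under positive scaling, so $\sup_V\varphi=0$. It follows that $t\ge0$, $\Lambda\in C^*$, and

$$
t\,\ell(w)-\langle\Lambda,H(w)\rangle\ge0\qquad\text{whenever }M(w)\succeq0. \tag{8}
$$

If $t=0$, then $\Lambda$ is a nonzero element of $C^*$ and hence is positive on $\operatorname{int}C$. This contradicts (8) at $w=\rho(\tilde x)$. We may thus rescale so that $t=1$.

*Reading off the coefficients.* The left side of (8) is an affine function $a+2g^Tx+B\bullet Y$ with $B\in\mathbb S^n$. Setting $S=\begin{pmatrix}a&g^T\\g&B\end{pmatrix}$, we obtain the identity

$$
\ell(w)=\langle\Lambda,H(w)\rangle+S\bullet M(w)\qquad\text{for all }w\in\mathbb R^n\times\mathbb S^n. \tag{9}
$$

At $w=\rho(x)$, inequality (8) says that $\binom1x^TS\binom1x\ge0$ for every $x\in\mathbb R^n$. The scalar multiples of the vectors $\binom1x$ are dense in $\mathbb R^{n+1}$, so $S\succeq0$.

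Differentiating (9) gives the first equation in (5). At $w=\bar w$, the two terms on the right of (9) are nonnegative and sum to zero, which gives the other two. $\square$

The following remarks are not needed for Theorem 1.

**Remark 1.** The theorem remains true for any closed convex cone $K$ if Slater's condition is stated with the relative interior $\operatorname{ri}K$. This allows linear equality constraints. Only the exclusion of $t=0$ changes.

Suppose that $t=0$. By (8), $\Lambda\in C^*$ vanishes at $H(\rho(\tilde x))\in\operatorname{ri}C$, and hence on all of $C$. Its first and third components are then zero, so $\langle\Lambda,H(w)\rangle$ is an affine function of $x$ alone. This function is nonpositive on $\mathbb R^n$ by (8) and vanishes at $\tilde x$, so it is identically zero. Thus $\varphi$ vanishes on $U\cup V$, contrary to its choice.

**Remark 2.** If a KKT point of (2) has the form $\rho(\bar x)$, then $\bar x$ is a KKT point of (1). Indeed, $\bar x$ is feasible for (1), and the multiplier of the trace constraint is zero because $\bar x^T\bar x<\kappa$. The function $S\bullet M(\rho(x))$ is nonnegative and vanishes at $\bar x$, so its gradient there is zero. Since $f_\mu\circ\rho$ is the objective of (1), the chain rule turns (5) into the KKT conditions of (1).

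## 3. Examples

The first example shows that Theorem 1 contains a multiplier theorem for linear conic programs. Any proof must therefore establish or quote a result of at least that strength.

**Example 1.** Let $x^*$ minimize $q^Tx$ subject to $\mathcal Ax-b\in K$, where this problem is strictly feasible and has a bounded feasible set. Write it in the form (1) with $Q=0$, $m=1$, $A_{00}=1$ and all other $A_{ij}=0$. On $\Omega_c$ we have $y_{ii}\ge x_i^2$, and so

$$
\hat f_\mu(w,x^*)=q^Tx+\mu(\operatorname{tr}Y-x^Tx)+\mu\|x-x^*\|^2\ge q^Tx^*,
$$

with equality at $w=\rho(x^*)$. The constant sequence $w^k=\rho(x^*)$ is therefore a run of Algorithm 1. Theorem 1 and Remark 2 now yield a Lagrange multiplier at $x^*$.

The second example shows that Slater's condition cannot simply be dropped.

**Example 2.** Consider minimizing $x\in\mathbb R$ subject to $-x^2\ge0$, with $K=\mathbb R$, $\mathcal A=0$, $b=0$ and $\kappa=1$. Then $\Omega_c=\{(0,0)\}$, so every iterate is $(0,0)$. If (5) held at this point, its last equation would give $S_{11}=0$, and $S\succeq0$ would force $S_{12}=0$. But the $x$-component of the first equation in (5) reads $1-2S_{12}=0$. Hence the limit is not a KKT point for any $\mu>0$.

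## 4. Conclusions

We have reproved the convergence theorem of [8] under its original hypotheses: Slater's condition, a bounded feasible set and a fixed $\mu>0$. Table 2 compares the proof with the original one and with the shortest proof that we could assemble from earlier results.

**Table 2.** Ingredients of the three proofs, apart from the compactness of $\Omega_c$.

| Task | Proof in [8] | [11] with conic duality | This paper |
|---|---|---|---|
| Stationarity | Two cases, sufficient decrease, summation | Limit in the descent inequality | Limit in the descent inequality |
| Strict feasibility of (2) | Perturbation, Mirsky's theorem, Schur complement | Perturbation, continuity, Schur complement | Not used |
| Multipliers | Normal cone formula, quoted | Conic multiplier theorem, quoted | Derived from one separation and identity (9) |

The gain over the middle column lies in the last two rows. The conic multiplier theorem is itself proved by separation, and it can be applied only after a strictly feasible lifted point has been constructed. Here the separation is carried out with the given point $\tilde x$, and all the equations in (5) follow from the single identity (9).
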